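# STOPPING SIMULATION-BASED POLICY ITERATION: HOW MANY REPETITIONS ARE ENOUGH?

Claude

*Autonomous unpublished manuscript*

Cooper, Henderson, and Lewis suggested stopping simulation-based policy iteration once the same policy has been repeated often enough, and left the analysis open. We determine the limiting worst-case error of this rule for each of their three estimators. The worst case is over finite recurrent average-reward Markov decision processes with rewards in $[0,1]$ and a fixed, sufficiently large bound on mean hitting or coupling times. Replications are independent, and iteration $j$ has run length $na_j$, where $a_j$ is nondecreasing and $\sum 1/a_j<\infty$. As $n\to\infty$, the worst-case probability of returning a policy that loses more than $\epsilon$ in gain tends to one if $\epsilon\ll 1/n$ and to zero if $\epsilon\gg1/\sqrt n$. Throughout the range in between, it tends to the probability that a fair coin passes the same repetition test. Repetition can therefore certify an accuracy quadratically finer than the simulation error, but no finer. We also show that adding a small amount of noise to the estimates allows it to certify exact optimality.

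## 1. INTRODUCTION

Simulation-based policy iteration (SBPI) searches for an optimal policy in a Markov decision process (MDP) by alternating two steps. It estimates the relative values of the current policy by simulation, and then it acts greedily with respect to the estimates. For finite recurrent MDPs under the average-reward criterion, Cooper, Henderson, and Lewis [6] analyzed three estimators. For each, they showed that SBPI is almost surely absorbed into the set of optimal policies when the run lengths satisfy $\sum_j1/n_j<\infty$.

A user cannot tell when absorption has occurred. The authors of [6] suggest stopping after "enough" consecutive repetitions of one policy, and they leave the study of stopping rules open. In this article, we ask how far their convergence theorem can be strengthened to a guarantee for the policy returned by such a rule.

Earlier work on this algorithm treats one model at a time. Cao [4] shows that it stops at an optimal policy when the estimates are sufficiently accurate. Fang and Cao [7] prove convergence for related online algorithms, and Cao [5, Chap. 5] considers stopping at the first repetition as the run length grows. The accuracy needed in such arguments depends on the unknown gaps between action values. Bounds for approximate policy iteration, such as those of Murthy, Moharrami, and Srikant [12], do not involve these gaps, but they are proportional to the evaluation error and so have order $n^{-1/2}$ at run length $n$. Stopping rules built from confidence regions for the model, as in [14], use more information than the sequence of policies. We know of no previous worst-case analysis of the repetition rule.

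Our first contribution is an exact limit for its worst-case error. Suppose that a streak beginning at iteration $j$ must contain $k_j$ repetitions. Let $\chi$ be the probability that a fair coin, tossed forever, shows $k_j$ consecutive heads beginning at toss $j$ for some $j$. Take the worst case over models with rewards in $[0,1]$ and mean hitting or coupling times at most a fixed $H\ge128$. Under the sampling assumptions of Section 2, with run lengths $na_j$ as in the abstract, the probability of returning a policy with loss greater than $\epsilon$ has the following limit.

| Accuracy | $\epsilon\ll 1/n$ | $1/n\ll\epsilon\ll1/\sqrt n$ | $\epsilon\gg1/\sqrt n$ |
|---|---|---|---|
| Worst-case error probability | $1$ | $\chi$ | $0$ |

The limits are the same for all three estimators, and $\chi<1$ exactly when $\sum_j2^{-k_j}<\infty$. Thus, no constant number of repetitions improves on the order $n^{-1/2}$, whereas slightly more than $\log_2j$ repetitions attain the order $n^{-1}$. This does not contradict the central limit theorem, because the rule tends not to stop while a comparison is too close to call. Indeed, we show that a repetition rule that beats $n^{-1/2}$ in this limit must sometimes run forever on a model with tied optimal policies.

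Our second contribution concerns exact optimality. No choice of run lengths and streak lengths gives any uniform guarantee of it. Yet if independent Cauchy noise of scale $n^{-\gamma}$ is added to the estimates, the worst-case probability of returning a suboptimal policy tends to $\chi$ for $0<\gamma<1$. It still tends to one for $\gamma>1$. For one of the estimators, a data-driven scale removes the need for the bound $H$.

Several ideas have precedents. Unobserved rare events underlie the impossibility theorem of Bahadur and Savage [1]. Agreement among about $\log_2(1/\delta)$ nearly median-unbiased estimates is the basis of the confidence regions of Kuchibhotla, Balakrishnan, and Wasserman [11]. Hall [9] locates the median of a sum of independent variables with a fixed distribution, and Feige [8] gives a variance-free small-deviation bound for nonnegative summands. We need a bound close to $1/2$ that holds uniformly for biased, nonlinear Markov chain estimators whose variances may be arbitrarily small.

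Section 2 specifies the algorithm and the stopping rule. Section 3 presents the examples behind the lower bounds. Section 4 proves the main results from a general property of the estimators, and Section 5 verifies that property for each of them. Section 6 concludes.

## 2. THE ALGORITHM AND THE STOPPING RULE

The state space $\mathbb X$ and the action sets are finite, with rewards $r(x,a)\in[0,1]$ and transition probabilities $p(y|x,a)$. The MDP is *recurrent*, meaning that every deterministic decision rule $d$ has an irreducible transition matrix $P_d$. Write $r_d$, $\pi_d$, and $g_d$ for its reward vector, stationary distribution, and gain. Let $h_d$ solve the average evaluation equations
$$h_d=r_d-g_d1+P_dh_d.$$

The *loss* of $d$ is $\ell(d)=g^*-g_d$, where $g^*$ is the optimal gain. If $d^*$ is optimal, then $\ell(d)=\pi_{d^*}(r_{d^*}+P_{d^*}h_d-r_d-P_dh_d)$. Hence, some state $x$ and action $a$ satisfy
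$$r(x,a)-r_d(x)+\sum_y\,[p(y|x,a)-P_d(x,y)]\,h_d(y)\ \ge\ \ell(d).\tag{2.1}$$

We consider the three estimators $\hat h$ of $h_d$ from [6, Sect. 5], each with run length $n$. Separate simulation runs are independent, including runs from different states or iterations. Fix a reference state $x^*$, and let $\tau=\inf\{t\ge0:X_t=x^*\}$ and $\tau_y^+=\inf\{t\ge1:X_t=y\}$.

- **(E1) The coupling estimator.** For each $d$, fix a Markovian coupling $(X_t,Y_t)$ of two copies of $P_d$ that stay together after their meeting time $\eta$. Then $\hat h(x)$ is the mean of $n$ copies of $\sum_{t<\eta}[r_d(X_t)-r_d(Y_t)]$, with $X_0=x$ and $Y_0\sim\pi_d$.
- **(E2) The relative value estimator.** Let $\hat g$ be the average reward in a run of $\lambda n$ steps from $x^*$, where $\lambda$ is a fixed positive integer. Then $\hat h(x)$ is the mean of $\sum_{t<\tau}[r_d(X_t)-\hat g]$ over $n$ runs from $x$.
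- **(E3) The ratio estimator.** Simulate $n$ regenerative cycles from $x^*$, and let $\hat g$ be their total reward divided by their total length. At each visit to $x$, record the sum of $r_d-\hat g$ from that visit to the end of its cycle. Then $\hat h(x)$ is the mean of these records, or 1 if there are none.

An *instance* consists of an MDP, an initial rule $d_0$, and the couplings or reference state. For a positive integer $H$, it has *scale* $H$ if the following holds for every $d$ and all states $x,y$:
$$E^{x,y}\eta\le H\ \text{ for (E1)},\qquad E^x\tau^+_{x^*}\le H\ \text{ for (E2)},\qquad E^x\tau_y^+\le H\ \text{ for (E3)}.$$
Throughout, $C$ denotes an absolute constant and $C_H$ a constant depending only on $H$. Their values may change from line to line.

**SBPI with the repetition rule**

- **Step (i). Initialization.** Choose positive integers $\{n_j\}$ and $\{k_j\}$, and set $t=0$.
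- **Step (ii). Evaluation.** Compute $\hat h$ for $d_t$ with run length $n_t$.
- **Step (iii). Improvement.** Let $d_{t+1}(x)$ maximize $r(x,a)+\sum_yp(y|x,a)\hat h(y)$ for each $x$, keeping $d_t(x)$ if it is a maximizer. Increase $t$ by one.
- **Step (iv). Stopping.** If some $j$ satisfies $j+k_j=t$ and $d_j=\cdots=d_t$, then stop and return $\hat d=d_t$. Otherwise, go to Step (ii).

For a given estimator, the *worst-case error* is
$$\operatorname{err}(\epsilon)=\sup P\big(\text{the algorithm stops and }\ell(\hat d)>\epsilon\big),$$
where the supremum is over instances of scale $H$. We compare it with
$$\chi=P\big(\text{for some } j\ge0,\text{ tosses } j,\dots,j+k_j-1\text{ of a fair coin are all heads}\big).$$
For the limit theorems, $\{k_j\}$ is fixed and $n\to\infty$ in the schedule
$$n_j=na_j,\qquad a_0\le a_1\le\cdots\ \text{ fixed positive integers},\qquad\sum_j1/a_j<\infty.\tag{2.2}$$
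These conditions imply that $a_j/(j+1)$ is bounded away from zero.

## 3. COUNTEREXAMPLES

### 3.1. A Transition That Is Never Seen

The first obstacle is an improvement that depends on a transition too rare to appear in the simulation.

**PROPOSITION 3.1:** *Let $H\ge128$, $0<\epsilon\le1/800$, $t\ge1$, and $N=n_0+\cdots+n_{t-1}$. There are three-state instances of scale $H$ with $\ell(d_0)>\epsilon$, over which the supremum of $P(d_0=\cdots=d_t)$ is at least*
$$e^{-CN\epsilon/H}\ \text{ for (E1) and (E2)},\qquad e^{-CN\epsilon}\ \text{ for (E3)}.$$
*These bounds still hold if $d_0$ must win each of the $t$ comparisons in Step (iii) by a margin of at least $\epsilon$.*

PROOF: The states are $0,1,2$, with $x^*=0$. Only state 0 offers a choice, between actions $\alpha$ and $\beta$. We identify rules with these actions and take $d_0=\alpha$.

For (E1) and (E2), put $T=\lfloor H/128\rfloor$ and $p=15\epsilon/T$, so that $pT\le1/2$. Let $0<\theta\le1/2$, and use the following model.

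| State and action | Reward | Next state |
|---|---|---|
| $0,\alpha$ | $1/2$ | 1 with probability $\theta$, otherwise 0 |
| $0,\beta$ | $1/2-pT/8$ | 1 with probability $1/2$, otherwise 0 |
| $1$ | $1/2$ | 2 with probability $p$, otherwise 0 |
| $2$ | $1$ | 0 with probability $1/T$, otherwise 2 |

The mean time to reach or return to 0 is at most $T+2$. Under either rule and from any state, $P(X_T\in\{0,1\})\ge1/4$, and so $P(X_{T+1}=0)\ge1/8$. Two copies that move independently until they meet therefore have $E\eta\le64(T+1)\le H$. Thus, the instance has scale $H$.

By the renewal-reward formula,
$$g_\beta-\frac12=\frac{pT/8}{3/2+pT/2}\ge\frac{pT}{14}>\epsilon .$$
As $\theta\to0$, we have $\pi_\alpha(0)\to1$ and $g_\alpha\to1/2$. Hence, $\ell(\alpha)>\epsilon$ for small $\theta$.

With probability tending to $(1-p)^N$ as $\theta\to0$, all $N$ runs from state 1 move directly to 0, while the stationary copies used for states 0 and 1 in (E1), or the gain runs in (E2), remain at 0. On this event, $\hat h(0)=\hat h(1)=0$ at each iteration, and $\alpha$ wins by $pT/8\ge\epsilon$. Finally, $(1-p)^N\ge e^{-2pN}$.

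For (E3), every state must be visited regularly. Put $p=400\epsilon\le1/2$ and $s=p/(1-p)\le1$, and use the following model.

| State and action | Reward | Next state |
|---|---|---|
| $0,\alpha$ | $1/2$ | 1 |
| $0,\beta$ | $3/8-s/48$ | 1 or 2, with equal probabilities |
| $1$ | $1/4$ | 2 |
| $2$ | $3/4$ | 2 with probability $p$, otherwise 0 |

All mean hitting and return times are at most 12, and
$$g_\beta-g_\alpha=\frac{11s/48}{5/2+s}-\frac{s/4}{3+s}=\frac{s(3-s)}{48(5/2+s)(3+s)}\ge\frac{s}{336}>\epsilon.$$
With probability $(1-p)^N$, every simulated cycle is $(0,1,2)$. Then $\hat g=1/2$ and $\hat h=(0,0,1/4)$ at each iteration, so $\alpha$ wins by $s/48\ge\epsilon$. ■

Taking $t=k_0$ and letting $\epsilon\to0$ shows that $\operatorname{err}(0)=1$ for every choice of $\{n_j\}$ and $\{k_j\}$ when $H\ge128$.

### 3.2. Two Suboptimal Rules That Imitate a Coin

Near a tie, one expects SBPI to alternate between a better rule and a worse one. In the next example, it alternates between two rules that are both suboptimal.

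The states are 0 and 1, with $x^*=0$. In either state, an action is a number $q\in\{1/4,3/4\}$, which is the probability that the next state is 1. For $0\le\kappa\le1/4$, let
$$r(x,q)=\frac12+\frac{x-q}{4}-\kappa\, I\big((x,q)\in\{(0,3/4),(1,1/4)\}\big).\tag{3.1}$$
For (E1), drive both copies by a common uniform variable, each moving to 1 when that variable is below its $q$. The instance has scale 4 for every estimator. Let $d_0$ be one of the two *constant* rules, which use the same action in both states.

**PROPOSITION 3.2:** *Assume (2.2) and $H\ge4$. If $\epsilon_n\ge0$ and $\sqrt n\,\epsilon_n\to0$, then $\liminf_n\operatorname{err}(\epsilon_n)\ge\chi$ for each estimator. This remains true if, at each iteration, a symmetric random vector that is conditionally independent of $\hat h$ given the past is added to $\hat h$.*

PROOF: Under any rule, $x-d(x)$ has stationary mean zero. The rule that avoids the penalty in (3.1) thus has gain $1/2$, and each constant rule has loss $\kappa/4$. Take $\kappa=5\epsilon_n+1/n$.

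Let $e=\hat h(1)-\hat h(0)-1/4$. The estimated advantage of action $3/4$ over action $1/4$ is $e/2-\kappa$ in state 0 and $e/2+\kappa$ in state 1. Whenever $|e|>2\kappa$, the next rule is therefore constant and is determined by the sign of $e$.

Under a constant rule $q$, successive states are independent Bernoulli$(q)$ variables. At run length $m$, we have $\hat h(1)-\hat h(0)=(1/4\pm\kappa)U_m$, where $U_m$ is as follows.

- For (E1), $U_m=1-\bar Y+\bar Y'$, where $\bar Y$ and $\bar Y'$ are independent means of $m$ Bernoulli$(q)$ variables.
- For (E2), $U_m$ is the mean length of the runs from state 1, multiplied by the fraction of the gain run spent in state 0.
- For (E3), $U_m=\overline{L(L+1)}\big/[2\bar L(1+\bar L)]$ whenever $\bar L>0$. Here, $L$ is the geometric number of visits to 1 in a cycle, and bars denote sample means.

In each case, the delta method shows that $\sqrt m(U_m-1)$ has a centered normal limit with positive variance. For (E3), positivity holds because the linearization is a quadratic polynomial in $L$ with nonzero leading coefficient.

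Since $\kappa\sqrt n\to0$, the events $\{e>2\kappa\}$ and $\{e<-2\kappa\}$ each have limiting probability $1/2$ at any fixed iteration, given either constant rule. An independent symmetric addition does not change this. Indeed, convergence to the normal distribution function is uniform, and convolving a centered normal law with a symmetric law preserves both symmetry and the bound on the density.

Fix $J$. With probability tending to one, $d_0,\dots,d_J$ all have loss $\kappa/4>\epsilon_n$, and the indicators $I(d_{j+1}=d_j)$, $j<J$, converge in law to fair coin tosses. Let $J\to\infty$. ■

## 4. THE STOPPING RESULTS

We now show that the examples are extremal. Part (a) of the next lemma is a form of a classical fact about runs of heads; see [2, Sects. 4 and 6].

**LEMMA 4.1:** *Let $\Sigma=\sum_j2^{-k_j}$.*

*(a) We have $\chi\le\Sigma$, and $\chi=1$ if and only if $\Sigma=\infty$.*

*(b) Fix $\sigma>0$. Suppose that indicators $I_0,I_1,\dots$ satisfy*
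$$P(I_j=1\mid I_0,\dots,I_{j-1})\le\tfrac12+\theta(j+1)^{-\sigma}.$$
*Then, uniformly over such sequences, $P(I_j=\cdots=I_{j+k_j-1}=1\text{ for some }j)\le\chi+o(1)$ as $\theta\to0$.*

PROOF: (a) Boole's inequality gives $\chi\le\Sigma$. If $\Sigma<\infty$, choose $J$ with $\sum_{j\ge J}2^{-k_j}<1$. With positive probability, the first $J$ tosses are tails and no later streak succeeds, so $\chi<1$.

If $\Sigma=\infty$, consider the events that toss $j-1$ is a tail and the next $k_j$ tosses are heads. Any two of these events are disjoint or independent, and their probabilities have infinite sum. By Chebyshev's inequality, one of them occurs almost surely.

(b) We may assume that $\Sigma<\infty$ and $\theta\le1/2$. By sequential coupling, we may also take the $I_j$ to be independent, with the largest permitted success probabilities. The probability that a streak beginning before a fixed $J$ succeeds then has a limit no greater than $\chi$.

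Put $l_j=\min\{k_j,\lceil2\log_2(j+2)\rceil\}$. The streak beginning at $j$ succeeds with probability at most
$$2^{-l_j}\exp\big(l_j(j+1)^{-\sigma}\big).$$
The exponential factor is bounded, and $2^{-l_j}\le2^{-k_j}+(j+2)^{-2}$. The contribution from $j\ge J$ therefore tends to zero as $J\to\infty$, uniformly in $\theta$. ■

Let $M=\sum_i\xi_i$ be a finite sum of martingale differences, and let $s^2=EM^2$. Say that $M$ has *grain* $K$ if
$$\sum_iE\xi_i^4+\operatorname{var}\Big(\sum_i\xi_i^2\Big)\le K^2s^2.$$
Multiplying $M$ by $z$ multiplies its grain by $|z|$. A sum of independent martingales of grain $K$ has grain $K$. For $s>0$, the fourth-moment case of the Heyde–Brown theorem [10] states that
$$\sup_z|P(M\le sz)-\Phi(z)|\le C(K/s)^{2/5},\tag{4.1}$$
where $\Phi$ is the standard normal distribution function.

**LEMMA 4.2:** *Suppose that $V=M+R$ outside an event of probability $\omega$, where $M$ has grain $K$ and $E|R|\le K$. Let $W$ be symmetric, possibly zero, and independent of these variables. Then, for all $y>0$,*
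$$P(V+W\le-y)\le\tfrac12+\omega+C(K/y)^{1/3}.$$

PROOF: We may assume that $K\le y$. The probability is at most $\omega+2K/y+P(M+W\le-y/2)$. If $s\le K^{1/6}y^{5/6}$, the last term is at most
$$P(W<0)+4s^2/y^2\le\tfrac12+4(K/y)^{1/3}.$$
Otherwise, condition on $W$ and use (4.1) to replace $M$ by a centered normal variable. The cost is $C(K/s)^{2/5}\le C(K/y)^{1/3}$, and the resulting sum is symmetric. ■

The variance of $M$ does not appear in this bound. In Section 5, we prove that all three estimators have the following property, with
$$B=H\ \text{ for (E1)},\qquad B=H+H^2/\lambda\ \text{ for (E2)},\qquad B=C_H\ \text{ for (E3)}.$$

**Property A.** *Consider an instance of scale $H$, a rule $d$, a run length $n$, and a vector $c$ with $\sum_xc(x)=0$ and $\sum_x|c(x)|\le1$. Put $K=CB/n$. Then $c\cdot(\hat h-h_d)=M+R$ outside an event of probability $\omega\le K$, where $M$ has grain $K$, $EM^2\le C_H/n$, and $E|R|\le K$.*

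Our main result is the following.

**THEOREM 4.3:** *Fix $H\ge128$, a sequence $\{k_j\}$, and one of (E1)–(E3). Under (2.2),*
$$\lim_{n\to\infty}\operatorname{err}(\epsilon_n)=\begin{cases}1&\text{if }n\epsilon_n\to0,\\ \chi&\text{if }n\epsilon_n\to\infty\text{ and }\sqrt n\,\epsilon_n\to0,\\ 0&\text{if }\sqrt n\,\epsilon_n\to\infty.\end{cases}$$

PROOF: The first case follows from Proposition 3.1 with $t=k_0$ and $\epsilon=\max\{\epsilon_n,n^{-2}\}$.

For the other cases, suppose that $\ell(d)>\epsilon>0$, which forces $\epsilon<1$. Choose $(x,a)$ as in (2.1), and let $c=[p(\cdot|x,a)-P_d(x,\cdot)]/2$. If $d$ is repeated, the estimated advantage of $a$ is nonpositive, so
$$c\cdot(\hat h-h_d)\le-\epsilon/2.\tag{4.2}$$
Let $I_j=I(\ell(d_j)>\epsilon,\ d_{j+1}=d_j)$, continuing the iterations after any stop. Property A and Lemma 4.2 give
$$P(I_j=1\mid d_0,\dots,d_j)\le\frac12+C\Big(\frac{B}{n_j\epsilon}\Big)^{1/3}.\tag{4.3}$$
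An erroneous stop requires $I_j=\cdots=I_{j+k_j-1}=1$ for some $j$. If $n\epsilon_n\to\infty$, Lemma 4.1(b) yields $\limsup_n\operatorname{err}(\epsilon_n)\le\chi$. Together with Proposition 3.2, this proves the second case.

Finally, Property A and the inequalities of Markov and Chebyshev bound the probability of (4.2) by $C_H/(n_j\epsilon^2)$. Thus,
$$\operatorname{err}(\epsilon_n)\le\frac{C_H}{n\epsilon_n^2}\sum_j\frac1{a_j},$$
which proves the third case. ■

For example, $k_j=\lceil\log_2((j+2)^2/\delta)\rceil$ gives $\chi\le\delta$, whereas every bounded sequence gives $\chi=1$. The next result is nonasymptotic and does not require growing run lengths.

**THEOREM 4.4:** *Let $0<\epsilon\le1$.*

*(a) If $n_j\ge CB/\epsilon$ for all $j$, then $\operatorname{err}(\epsilon)\le\sum_j(3/4)^{k_j}$ for each estimator, and $\operatorname{err}(\epsilon)\le\chi$ for (E1).*

*(b) For (E1) and (E2), if $H\ge128$, $\epsilon\le1/800$, and $\operatorname{err}(\epsilon)\le\delta$, then*
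$$n_0+\cdots+n_{k_0-1}\ge\frac{H\log(1/\delta)}{C\epsilon}.$$

PROOF: Part (b) follows from Proposition 3.1. The first bound in (a) follows from (4.3) and Boole's inequality.

For (E1), Proposition 5.3 shows that $c\cdot(\hat h-h_d)=M$ is a sum of independent centered variables with $E\xi_i^4\le K^2E\xi_i^2$. By the Cauchy–Schwarz inequality, $E|\xi_i|^3\le KE\xi_i^2$. Choose the constant in (a) so that $y=\epsilon/2\ge3K$.

If $s\le y$, Cantelli's inequality gives $P(M\le-y)\le s^2/(s^2+y^2)\le1/2$. If $s>y$, we use the Berry–Esseen bound $\sup_z|P(M\le sz)-\Phi(z)|\le\sum_iE|\xi_i|^3/s^3$ (see [13]) to obtain
$$P(M\le-y)\le\Phi(-y/s)+\frac Ks\le\frac12-\frac{y}{3s}+\frac Ks\le\frac12.$$
The indicators $I_j$ are therefore dominated by fair coin tosses. ■

*Remark 4.5:* For (E1), and for (E2) with $\lambda=H$, the bound in (b) is attained up to an absolute constant when $\delta\le1/2$. In part (a), take
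$$k_j=\lceil4\log((j+2)^2/\delta)\rceil,\qquad n_j=\lceil CH/\epsilon\rceil\,\lceil(j+1)/k_0\rceil^2.$$
The minimal cost of the first streak is thus of order $H\epsilon^{-1}\log(1/\delta)$ replications per state.

A rule that never stops makes no errors, so we must also consider termination.

**PROPOSITION 4.6:** *Assume (2.2). For each estimator, the algorithm stops almost surely on every instance with a unique optimal rule. On the instance (3.1) with $\kappa=0$, its probability of stopping tends to $\chi$.*

PROOF: By Property A, the probability that some difference $\hat h(x)-\hat h(y)$ misses its target by a fixed amount is $O(1/n_j)$, uniformly in the current rule. The probabilities of taking a step that exact policy iteration could not take are therefore summable. Theorem 4.2 of [6] then shows that $d_j$ is almost surely optimal for all large $j$. This proves the first assertion.

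When $\kappa=0$, only constant rules are visited. Repetition is the event $c\cdot(\hat h-h_d)\le0$, with $c=\pm(1/2,-1/2)$. At run length $m$, the nondegenerate normal limit in the proof of Proposition 3.2 implies that $\liminf_m s\sqrt m>0$. Taking $y=m^{-3/4}$, we bound the repetition probability by
$$\omega+K/y+\Phi(y/s)+C(K/s)^{2/5}=\tfrac12+O(m^{-1/5}).$$
Lemma 4.1(b) gives the upper limit $\chi$. The convergence to coin tosses in the proof of Proposition 3.2 gives the lower limit. ■

Consequently, a repetition rule that stops almost surely on every instance, for all large $n$, has $\chi=1$. By Proposition 3.2, its worst-case error tends to one at every accuracy $o(n^{-1/2})$.

We turn to exact optimality. The examples of Section 3.1 work because the estimates look noiseless. By *dithering at scale $b$*, we mean replacing $\hat h(x)$ with $\hat h(x)+bZ_x$ before Step (iii), where the $Z_x$ are fresh, independent standard Cauchy variables.

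**THEOREM 4.7:** *Assume (2.2).*

*(a) Fix $H\ge128$ and one of (E1)–(E3), and dither at scale $n_j^{-\gamma}$ in iteration $j$. Then $\operatorname{err}(0)\to\chi$ if $0<\gamma<1$, and $\operatorname{err}(0)\to1$ if $\gamma>1$.*

*(b) Use (E2), and fix $0<\gamma<1$. In iteration $j$, simulate $n_j$ additional copies of $\tau^+_{x^*}$ from each state under $d_j$. Let $\hat H$ be the largest value observed, and dither at scale $\hat H^2n_j^{-\gamma}$. Then the supremum of the probability of returning a suboptimal rule, over all finite recurrent MDPs with rewards in $[0,1]$, tends to $\chi$.*

PROOF: Let $\ell(d)>0$, and choose $(x,a)$ as in (2.1). If $p(\cdot|x,a)=P_d(x,\cdot)$, then $a$ has the larger reward and $d$ cannot be repeated. Otherwise, normalize the difference of these vectors to obtain $c$ with $\sum_y|c(y)|=1$.

Repetition requires $c\cdot(\hat h-h_d)+W<0$, where $W=b\,c\cdot Z$ is Cauchy with scale $b$ and has density at most $1/b$. By Lemma 4.2, the probability of repetition is at most $1/2+\omega+C(K/y)^{1/3}+y/b$ for every $y>0$. The choice $y=K^{1/4}b^{3/4}$ gives the bound
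$$\tfrac12+\omega+C(K/b)^{1/4}.\tag{4.4}$$

In (a) with $\gamma<1$, this is at most $1/2+C_Hn_j^{-(1-\gamma)/4}$. Lemma 4.1(b) and Proposition 3.2 give the limit $\chi$. For $\gamma>1$, apply Proposition 3.1 with $t=k_0$ and $\epsilon=n^{-(1+\gamma)/2}$. Then $N\epsilon\to0$, while the dither in the first $k_0$ iterations is $o(\epsilon)$ in probability. The margin in that proposition ensures that $d_0$ is returned with probability tending to one.

For (b), let $H_d=\max_xE^x\tau_{x^*}^+$ under the current rule, and let $t$ be the largest integer below $H_d/2$. If $P^x(\tau^+_{x^*}\le t)\ge1/2$ held for all $x$, the Markov property would give $H_d\le2t$, a contradiction. Hence, $P(\hat H<H_d/2)\le2^{-n_j}$.

By Proposition 5.4, we may take $\omega=0$ and $K=CH_d^2/n_j$. Conditioning on $\hat H$ in (4.4) bounds the repetition probability by
$$\tfrac12+2^{-n_j}+Cn_j^{-(1-\gamma)/4},$$
where $C$ does not depend on the MDP. Lemma 4.1(b) and Proposition 3.2 again complete the proof. ■

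*Remark 4.8:* For $1/2<\gamma<1$, the dither is too small to affect the central limit theorem of the estimator. If also $a_j=(j+1)^2$, both dithered algorithms stop almost surely when the optimal rule is unique. The argument of Proposition 4.6 applies because the expected dither scales are summable. In (b), this uses $E\hat H^2=O(\log^2(n_j+1))$ on a fixed model, which follows from the geometric tails of hitting times.

## 5. SIMULATION ESTIMATES AND THEIR GRAIN

It remains to prove Property A. We fix $d$ and suppress it in the notation. The task is to bound fourth moments by a multiple of the variance, however small the variance may be. Two preliminary results serve all three estimators.

**LEMMA 5.1:** *Let $\{\xi_i\}$ be martingale differences for $\{\mathcal F_i\}$ with $\sum_iE\xi_i^2<\infty$. Suppose that $E[\sum_{l\ge i}\xi_l^2\mid\mathcal F_i]\le K_i^2$ for random variables $K_i$. Then*
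$$E\Big(\sum_i\xi_i\Big)^4\le C\sum_iE[\xi_i^2K_i^2].$$

PROOF: Burkholder's inequality [3] bounds the left side by $CE(\sum_i\xi_i^2)^2$. This is at most $2C\sum_iE[\xi_i^2\sum_{l\ge i}\xi_l^2]$. Condition the $i$th term on $\mathcal F_i$. ■

**COROLLARY 5.2:** *Let $\tau$ be the hitting time of a set for a finite Markov chain, with $E^x\tau\le H$ for all $x$. Let $Z=\sum_{t<\tau}f(X_t)$, where $|f|\le1$. For any initial distribution, $E\tau^2\le2H^2$ and*
$$E(Z-EZ)^4\le CH^2\operatorname{var}Z.$$

PROOF: The first bound follows from $\tau^2\le2\sum_{t<\tau}(\tau-t)$ and the Markov property. For the second, reveal $X_0,X_1,\dots$ in order and consider the Doob martingale of $Z$. Since $|E^xZ|\le H$, its increments are bounded by $2H$. The remaining conditional variance is always at most $2H^2$. Apply Lemma 5.1 with $K_i^2=6H^2$. ■

Note that a sum of independent centered variables with $E\xi_i^4\le K^2E\xi_i^2$ has grain $\sqrt2K$.

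### 5.1. The Coupling Estimator

**PROPOSITION 5.3:** *Estimator (E1) has Property A with $R=0$ and $\omega=0$. Moreover, the summands of $M$ are independent and satisfy $E\xi_i^4\le C(H/n)^2E\xi_i^2$.*

PROOF: Let $Z_i(x)$ be the $i$th replicate from $x$. By [6, Prop. 5.3], its mean is $h(x)$, where $h$ is the bias. Thus,
$$c\cdot(\hat h-h)=\sum_{x,i}c(x)[Z_i(x)-h(x)]/n.$$
Apply Corollary 5.2 to the chain of pairs, with $f(x,y)=r(x)-r(y)$ and the diagonal as target set. This gives the moment inequality and the bound $EM^2\le2H^2/n$. ■

### 5.2. The Relative Value Estimator

Here, the gain is estimated from one long run, whose terms are dependent.

**PROPOSITION 5.4:** *Estimator (E2) has Property A with $\omega=0$. The hitting-time bound is needed only for the rule being evaluated.*

PROOF: Normalize $h(x^*)=0$, so that $h(x)=E^x\sum_{t<\tau}[r(X_t)-g]$ and $|h|\le H$. Define the martingale differences
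$$m_t=r(X_t)-g+h(X_{t+1})-h(X_t)=h(X_{t+1})-Ph(X_t).\tag{5.1}$$
Then $|m_t|\le2H$, and any sum of $l$ consecutive terms is bounded in absolute value by $l+2H$. Let $N=\lambda n$, and let $S=\sum_{t<N}m_t$ along the gain run. Splitting $S$ into blocks of length at most $H$ gives
$$ES^2\le9H(N+H).\tag{5.2}$$

We first show that $S$ has grain $7H$. Put $w_k(x)=E^x\sum_{t<k}m_t^2$. By the strong Markov property,
$$w_k(x)=E^x\sum_{t<\tau\wedge k}m_t^2+E^xw_{(k-\tau)^+}(x^*).$$
By orthogonality of martingale differences, the first term is at most $E^x(\tau+2H)^2$. For the same reason,
$$0\le w_k(x^*)-w_{(k-l)^+}(x^*)\le(l+2H)^2.$$
Therefore, $|w_k(x)-w_k(x^*)|\le E^x(\tau+2H)^2\le10H^2$. It follows that
$$\operatorname{cov}\Big(m_t^2,\sum_{t<l<N}m_l^2\Big)=\operatorname{cov}\big(m_t^2,w_{N-t-1}(X_{t+1})\big)\le20H^2Em_t^2.$$
Since $Em_t^4\le4H^2Em_t^2$, we obtain
$$\sum_{t<N}Em_t^4+\operatorname{var}\Big(\sum_{t<N}m_t^2\Big)\le48H^2ES^2,$$
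as claimed.

Let $Z_i(x)$ be the sum of $r-g$ along the $i$th run from $x$, and let $\bar\tau(x)$ be the mean length of these runs. Put $u(x)=E^x\tau$. Along the gain run, $N(\hat g-g)=S+h(X_0)-h(X_N)$. Hence, $c\cdot(\hat h-h)=M+R$, where
$$M=\frac1n\sum_{x,i}c(x)[Z_i(x)-h(x)]-\frac{c\cdot u}{N}\,S,$$
$$R=\frac{c\cdot u}{N}[h(X_N)-h(X_0)]-(\hat g-g)\,c\cdot(\bar\tau-u).$$

The two parts of $M$ are independent. The first has grain $CH/n$ by Corollary 5.2, and the second has grain $7H^2/N$ because $|c\cdot u|\le H$. The same corollary and (5.2) give $EM^2\le C_H/n$.

Finally, $\hat g-g$ has $L^2$ norm at most $3\sqrt{H/N}+5H/N$, and $c\cdot(\bar\tau-u)$ has $L^2$ norm at most $H\sqrt{2/n}$. Consequently,
$$E|R|\le C\Big(\frac{H^2}{N}+\frac{H^{3/2}}{\sqrt{nN}}\Big)\le C\Big(\frac Hn+\frac{H^2}N\Big).\qquad■$$

### 5.3. The Ratio Estimator

The linearization of this estimator is a martingale whose increments can grow during a cycle. We control them by reading the cycle backward.

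**PROPOSITION 5.5:** *Estimator (E3) has Property A.*

PROOF: Normalize $h(x^*)=0$, and define $m_t$ by (5.1). For a cycle $X_0=x^*,\dots,X_T=x^*$, let $F=\sum_{t<T}m_t$ and
$$J(x)=\sum_{t<T}I(X_t=x),\qquad D(x)=\sum_{t<T}I(X_t=x)(T-t),$$
$$V(x)=\sum_{t<T}I(X_t=x)\sum_{i=t}^{T-1}m_i.$$
With bars denoting means over the $n$ cycles, whenever $\bar J(x)>0$ we have
$$\hat h(x)-h(x)=\frac{\bar V(x)}{\bar J(x)}-\frac{\bar F\,\bar D(x)}{\bar T\,\bar J(x)}.\tag{5.3}$$

Since $P(T>2Hl)\le2^{-l}$, every fixed moment of these cycle variables is bounded in terms of $H$. Both $F$ and $V(x)$ are martingale transforms, so they have mean zero. Also, $\pi(x)=1/E^x\tau_x^+\ge1/H$. Hence, $|\mathbb X|\le H$ and
$$\nu(x):=EJ(x)=\pi(x)/\pi(x^*)\ge1/H.$$

By Chebyshev's inequality, all the sample means are within $1/(2H)$ of their expectations outside an event of probability $C_H/n$. In that region, the right side of (5.3) has second derivatives bounded by $C_H$. Taylor's theorem therefore gives, outside the exceptional event,
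$$c\cdot(\hat h-h)=\frac1n\sum_{l=1}^n\zeta_l+R,\qquad E|R|\le C_H/n,$$
where we set $R=0$ on the exceptional event. The $\zeta_l$ are independent copies of
$$\zeta=\sum_xf(x)V(x)-\mu F,\qquad f(x)=\frac{c(x)}{\nu(x)},\qquad\mu=\sum_x\frac{f(x)ED(x)}{ET}.$$
Here, $|f|\le H$, $|\mu|\le C_H$, and $E\zeta^2\le C_H$. It remains only to prove that
$$E\zeta^4\le C_HE\zeta^2.\tag{5.4}$$

Interchanging the sums in $V$ gives
$$\zeta=\sum_{i<T}A_im_i,\qquad A_i=\sum_{t\le i}f(X_t)-\mu.$$
Let $v(x)=E^xm_0^2$. Because $A_i$ is determined by $X_0,\dots,X_i$,
$$E\zeta^2=E\sum_{i<T}v(X_i)A_i^2.\tag{5.5}$$
The sequence $A_i$ changes by at most $H$ per step, and the remaining length of the cycle has bounded conditional moments. Thus, Lemma 5.1 applies with $K_i=C_H(1+|A_i|)$ and yields
$$E\zeta^4\le C_HE\sum_{i<T}v(X_i)(A_i^2+A_i^4).\tag{5.6}$$

Let $\tilde E$ refer to the reversed chain, with $\tilde P(x,y)=\pi(y)P(y,x)/\pi(x)$. A path from $x^*$ to $x$ has probability $\nu(x)$ times the probability of its reversal under $\tilde P$. Sum over the paths that do not return to $x^*$. For every nonnegative function $\varphi$ of a finite path, this gives
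$$E\sum_{i<T}I(X_i=x)\,\varphi(X_i,\dots,X_0)=\nu(x)\,\tilde E^x\varphi(X_0,\dots,X_\tau).\tag{5.7}$$
Taking $\varphi$ to be the number of steps shows that $\tilde E^x\tau\le ET^2/\nu(x)\le C_H$.

Under (5.7), $A_i$ corresponds to $Z=f(x^*)-\mu+\sum_{t<\tau}f(X_t)$. We have $|\tilde E^xZ|\le C_H$. After rescaling $f$, Corollary 5.2 applies to the reversed chain, so
$$\tilde E^xZ^4\le8\tilde E^x(Z-\tilde E^xZ)^4+8(\tilde E^xZ)^4\le C_H\tilde E^xZ^2.$$
Multiply by $\nu(x)v(x)$, sum over $x$, and use (5.7) to obtain
$$E\sum_{i<T}v(X_i)A_i^4\le C_HE\sum_{i<T}v(X_i)A_i^2.$$
Together with (5.5) and (5.6), this proves (5.4). ■

## 6. CONCLUSIONS

We have determined the limiting worst-case error of the repetition rule proposed in [6], for recurrent models with bounded rewards and bounded mean hitting or coupling times. Between the accuracies $1/n$ and $1/\sqrt n$, the worst model makes repetitions behave like tosses of a fair coin, whichever of the three estimators is used. "Enough" repetitions therefore means that $\sum_j2^{-k_j}$ is small. The price is that the algorithm may fail to stop when optimal policies are tied. Below the accuracy $1/n$, unobserved transitions defeat the rule unless the estimates are dithered.

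Our lower bounds concern stopping by repetition, and they do not restrict rules that inspect the estimates or the transition probabilities. We have not identified the limits when $\epsilon$ is a constant multiple of $1/n$ or $1/\sqrt n$, nor the best dependence on $H$ for the ratio estimator.

## References

1. Bahadur, R.R. & Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27: 1115–1122.
2. Billingsley, P. (1995). *Probability and measure*, 3rd ed. New York: Wiley.
3. Burkholder, D.L. (1973). Distribution function inequalities for martingales. *Annals of Probability* 1: 19–42.
4. Cao, X.-R. (1999). Single sample path-based optimization of Markov chains. *Journal of Optimization Theory and Applications* 100: 527–548.
5. Cao, X.-R. (2007). *Stochastic learning and optimization: A sensitivity-based approach*. New York: Springer.
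6. Cooper, W.L., Henderson, S.G., & Lewis, M.E. (2003). Convergence of simulation-based policy iteration. *Probability in the Engineering and Informational Sciences* 17: 213–234.
7. Fang, H.-T. & Cao, X.-R. (2004). Potential-based online policy iteration algorithms for Markov decision processes. *IEEE Transactions on Automatic Control* 49(4): 493–505.
8. Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing* 35: 964–984.
9. Hall, P. (1980). On the limiting behaviour of the mode and median of a sum of independent random variables. *Annals of Probability* 8: 419–430.
10. Heyde, C.C. & Brown, B.M. (1970). On the departure from normality of a certain class of martingales. *Annals of Mathematical Statistics* 41: 2161–2165.
11. Kuchibhotla, A.K., Balakrishnan, S., & Wasserman, L. (2024). The HulC: Confidence regions from convex hulls. *Journal of the Royal Statistical Society, Series B* 86: 586–622.
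12. Murthy, Y., Moharrami, M., & Srikant, R. (2023). Performance bounds for policy-based average reward reinforcement learning algorithms. arXiv:2302.01450.
13. Shevtsova, I.G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics* 82: 862–864.
14. Tuynman, A., Degenne, R., & Kaufmann, E. (2024). Finding good policies in average-reward Markov decision processes without prior knowledge. *Advances in Neural Information Processing Systems* 37.
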